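\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\fpt}{\textsf{FPT}\xspace}
\newcommand{\gapeth}{\textsf{Gap-ETH}\xspace}
\newcommand{\divmed}{\textsc{Div-$k$-Med}\xspace}
\newcommand{\divmeans}{\textsc{Div-$k$-Means}\xspace}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Diversity-aware clustering from $k$ samples:\\
a short proof of the tight parameterized approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
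Diversity-aware clustering asks for $k$ facilities of minimum $k$-median or
$k$-means cost that meet a quota in each of $t$ overlapping groups. Thejaswi,
Gadekar, Ordozgoiti and Osadnik obtained the ratios $1+\frac2e+\epsilon$ and
$1+\frac8e+\epsilon$ in time that is fixed-parameter tractable in $(k,t)$. Their
algorithm rests on two substantial theorems, one on coresets and one on submodular
maximization over a matroid.

We give a short proof that needs neither. We sample $k$ clients in the manner of
$k$-means++, put a ball of random radius around each, and round one linear program.
The only outside result behind the algorithm is that linear programs can be solved
in polynomial time. One argument covers both objectives, needs no bound on the
aspect ratio, and slightly improves the running time. Tightness follows, as in the
original proof, from the known lower bound for unconstrained clustering.
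\end{abstract}

\section{Introduction}

Suppose that a town wants a panel of $k$ residents, chosen so that everyone has a
panelist with similar views. If disagreement is measured by a metric, this is the
$k$-median problem. Suppose also that the panel must seat a given number of tenants,
of pensioners, and so on, where one person may count toward several quotas. We then
have the \emph{diversity-aware $k$-median} problem of Thejaswi, Ordozgoiti and
Gionis~\cite{TOG}, for which even feasibility is NP-hard.

Thejaswi, Gadekar, Ordozgoiti and Osadnik~\cite{TGOO} showed that the quotas do not
affect the achievable ratio once $k$ and the number $t$ of groups are treated as
parameters. Their proof follows Cohen-Addad et al.~\cite{CGKLL} and has two stages.
The first encloses each optimal facility in a small ball around a client, called a
\emph{leader}. The leaders are found by exhaustive search in a coreset~\cite{FL}.
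The second stage picks a facility from each ball by maximizing a submodular function
over a matroid~\cite{CCPV}.

\para{Contributions.} We reprove the main theorem of~\cite{TGOO}, with both stages
proved from first principles.
\begin{itemize}
\item We find the balls with $k$ random samples and no preprocessing: there is no
coreset and no initial approximate solution. The analysis comes down to one triangle
inequality, summed over the clients (Lemma~\ref{lem:sample}). This is where our proof
is simpler than the earlier ones.
\item We choose the facilities by independent rounding of a linear program, as Anand
and Lee~\cite{AL} do for $k$-median. This step is known, and we include a proof of a
few lines that covers both objectives (Lemma~\ref{lem:round}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:hard} recalls the lower
bound, and Section~\ref{sec:results} states the theorem. The proof is in
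Section~\ref{sec:alg}. Section~\ref{sec:related} compares it with earlier proofs, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\para{Notation.} Let $(U,d)$ be a metric space with $n\ge2$ points and diameter $M$,
and let $C,F\subseteq U$ be nonempty sets of clients and facilities. For
$p\in\{1,2\}$ and $S\subseteq F$, put
\[
d(c,S)=\min_{f\in S}d(c,f),\qquad \cost(S)=\sum_{c\in C}d(c,S)^p,\qquad
\alpha_p=1-\frac1e+\frac{3^p}{e}.
\]
Thus $\alpha_1=1+2/e$ and $\alpha_2=1+8/e$. As usual, $\poly(n)$ also hides a
polynomial in the bit length of the distances.

\begin{definition}[Diversity-aware clustering]
The input consists of $(U,d)$, $C$, $F$, groups $G_1,\dots,G_t\subseteq F$, quotas
$r[1],\dots,r[t]$ and a positive integer $k\le|F|$. A set $S\subseteq F$ is
\emph{feasible} if $|S|=k$ and $|S\cap G_h|\ge r[h]$ for every $h\in[t]$. The task is
to find a feasible set of minimum cost, and $\opt$ denotes that cost. The problem is
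called \divmed for $p=1$ and \divmeans for $p=2$.
\end{definition}

The \emph{type} of a facility $f$ is $\chi_f=\{h:f\in G_h\}$. We write $\Gamma$ for
the set of types that occur, so $|\Gamma|\le\min\{n,2^t\}$.

\section{Hardness}\label{sec:hard}

The lower bound is inherited from the problems without quotas. We obtain it
as~\cite{TGOO} does, by quoting the following result, and we claim no simplification
of it.

\begin{theorem}[{\cite[Theorem~2]{CGKLL}}]\label{thm:hard}
Assume \gapeth. There is a function $g:\mathbb R^+\to\mathbb R^+$ such that, for every
$\epsilon>0$, approximating $k$-median within $1+2/e-\epsilon$, or $k$-means within
$1+8/e-\epsilon$, requires time at least $n^{k^{g(\epsilon)}}$.
\end{theorem}

To cover randomized algorithms, \gapeth is taken in its randomized form.

\begin{corollary}\label{cor:hard}
Assume \gapeth, and let $p\in\{1,2\}$ and $\epsilon>0$. No algorithm that is \fpt in
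$(k,t)$ approximates diversity-aware clustering within $\alpha_p-\epsilon$.
\end{corollary}
\begin{proof}
With $t=1$, $G_1=F$ and $r[1]=k$, every set of $k$ facilities is feasible. On these
instances such an algorithm would contradict Theorem~\ref{thm:hard}.
\end{proof}

\section{Our results}\label{sec:results}

\begin{theorem}\label{thm:main}
There are an absolute constant $A$ and a randomized algorithm with the following
guarantee. Given $\epsilon\in(0,1]$ and a feasible instance, the algorithm runs in time
\[
\left(\frac{A\,2^t\,k}{\epsilon^3}\right)^{k}\poly(n).
\]
With probability at least $1-e^{-n}$, it returns a feasible set of cost at most
$(1+\frac2e+\epsilon)\opt$ for \divmed, and at most $(1+\frac8e+\epsilon)\opt$ for
\divmeans. Under \gapeth, both ratios are tight for algorithms that are \fpt in $(k,t)$.
\end{theorem}

The main theorem of~\cite{TGOO} asserts the same ratios and tightness with running time
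\[
O\left(\left(\frac{2^t k^3\log^2k}{\epsilon^2\log(1+\epsilon)}\right)^{k}\right)\poly(n),
\]
for metrics of polynomially bounded aspect ratio. Theorem~\ref{thm:main} implies it,
because $\log(1+\epsilon)\le2\epsilon$ and $\bigl(2A/(k^2\log^2k)\bigr)^k$ is bounded
over all $k\ge2$. (The case $k=1$ is trivial, and for a fixed $\epsilon>1$ one runs the
algorithm with $\epsilon=1$.)

\section{Algorithms}\label{sec:alg}

The algorithm repeats a polynomial-time trial, Algorithm~\ref{alg:trial}, and keeps the
cheapest feasible set that it sees. A trial samples $k$ balls $\Pi_1,\dots,\Pi_k$, each
made of facilities of one type, and opens a facility in each. We show that the right
types guarantee feasibility (Section~\ref{sec:types}), that the balls are good often
enough (Section~\ref{sec:sample}), and that good balls give a cheap solution
(Section~\ref{sec:round}).

If $\epsilon<1/n$, we can afford to try all sets of $k$ facilities, as there are at most
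$n^k\le\epsilon^{-k}$ of them. So assume $\epsilon\ge1/n$, and set
\[
\delta=\frac1{\lceil40/\epsilon\rceil}\le\frac1{40},\qquad
m=\left\lceil\frac1\delta\ln\frac n\delta\right\rceil=O\left(\frac{\ln n}{\epsilon}\right).
\]
For the analysis, fix an optimal solution $F^*=\{o_1,\dots,o_k\}$.

\begin{algorithm}[ht]
\caption{One trial}\label{alg:trial}
\DontPrintSemicolon
$D\gets d(c,f)$ for a uniformly random pair $(c,f)\in C\times F$\;
$R\gets\{D(1-\delta)^a: a=0,1,\dots,m\}\cup\{M\}$\;
$b(c)\gets M$ for all $c\in C$\;
\For{$j=1,\dots,k$}{
  draw a leader $\ell_j\in C$ with probability proportional to $b(\ell_j)^p$
  (any client if $b\equiv0$)\;
  draw a type $\gamma_j\in\Gamma$ and a radius $\lambda_j\in R$, uniformly and independently\;
  $\Pi_j\gets\{f\in F:\chi_f=\gamma_j,\ d(f,\ell_j)\le\lambda_j\}$\;
  $b(c)\gets\min\{b(c),\ d(c,\ell_j)+\lambda_j\}$ for all $c\in C$\;
}
find an optimal solution $(x,y)$ of the linear program~\eqref{eq:lp}\;
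independently for each $j$, draw $f_j\in\Pi_j$ with $\Pr[f_j=f]=y_{jf}$\;
replace each repetition in $f_1,\dots,f_k$ by an unused facility of the same type\;
\Return the resulting set (fail if it is infeasible or some step was impossible)\;
\end{algorithm}

\subsection{Meeting the quotas}\label{sec:types}

As observed in~\cite{TGOO}, feasibility depends only on how many facilities of each type
are open.

\begin{lemma}\label{lem:types}
If $f_1,\dots,f_k$ have the same multiset of types as $F^*$, then the trial returns a
feasible set of cost at most $\cost(\{f_1,\dots,f_k\})$.
\end{lemma}
\begin{proof}
If a type occurs $s$ times in the list, then $F^*$ has $s$ distinct facilities of that
type, so all repetitions can be replaced. The resulting set contains every $f_j$, and
it has as many members in each group as $F^*$ does.
\end{proof}

\subsection{Leaders without coresets}\label{sec:sample}

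The function $b$ is a minimum of the constant $M$ and the functions
$d(\cdot,\ell_j)+\lambda_j$. It never increases, and the triangle inequality gives
\begin{align}
b(c)&\le d(c,c')+b(c') &&\text{for all }c,c'\in C,\label{eq:lip}\\
d(c,\{f_1,\dots,f_k\})&\le b(c) &&\text{for all }c\in C\text{ and all choices }f_j\in\Pi_j.
\label{eq:backup}
\end{align}
Write $W=\sum_{c\in C}b(c)^p$ for the current total, and $T=3^p(1+6\delta)\opt$ for its
target. Call the balls \emph{good} if $W\le T$ at the end of the loop and $F^*$ can be
ordered so that its $j$th member lies in $\Pi_j$ for every $j$.

\para{Intuition.} Call the innermost $\delta$ fraction of an optimal cluster its core.
One leader in the core, with the right radius, brings the cluster's share of $W$ down to
about $3^p$ times its optimal cost. So as long as $W>T$, the clusters without a leader
carry a noticeable share of $W$. By~\eqref{eq:lip} their cores do too, and the next
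sample has a fair chance of landing in one.

\begin{lemma}\label{lem:sample}
The balls are good with probability at least $q^k/n^2$, where
$q=\dfrac{\delta^2}{3|\Gamma|(m+2)}$.
\end{lemma}
\begin{proof}
With probability at least $1/n^2$ we draw $D=\max_{c\in C}d(c,F^*)$. Condition on this.

\emph{Cores.} Partition $C$ into clusters $C_1,\dots,C_k$ by sending each client to a
nearest $o_i$. Let the core $K_i$ consist of the $\lceil\delta|C_i|\rceil$ clients of
$C_i$ nearest to $o_i$. Let $\rho_i\le D$ be the smallest radius in $R$ such that all of
$K_i$ is within distance $\rho_i$ of $o_i$. If $\rho_i>\min R$, then the outermost client
of $K_i$ and all clients of $C_i\setminus K_i$ are farther than $(1-\delta)\rho_i$ from
$o_i$. These are at least $(1-\delta)|C_i|$ clients, so $C_i$ contributes at least
$(1-\delta)^3|C_i|\rho_i^p$ to $\opt$. The other clusters have
$\rho_i=\min R\le\delta D/n$. Since $D^p\le\opt$, we get
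\begin{equation}\label{eq:radii}
\sum_i|C_i|\rho_i^p\le(1-\delta)^{-3}\opt+n(\delta D/n)^p\le(1+5\delta)\opt.
\end{equation}

\emph{Correct rounds.} Initially all indices $i\in[k]$ are unmarked. Depending on the
value of $W$ at its start, round $j$ is \emph{correct} if there is an unmarked $i$ with
$\gamma_j=\chi_{o_i}$ and
\begin{itemize}
\item[(a)] $\ell_j\in K_i$ and $\lambda_j=\rho_i$, in the case $W>T$;
\item[(b)] $\lambda_j=M$, in the case $W\le T$.
\end{itemize}
We then mark one such $i$. In both cases $o_i\in\Pi_j$.

\emph{The main inequality.} Suppose that all rounds so far were correct and that still
$W>T$. Since $W$ never increases, they were all of kind~(a). Let
\[
Q=\sum_{i\text{ unmarked}}\ \sum_{c\in K_i}b(c)^p .
\]
For each nonempty cluster put $\beta_i=\min_{c\in K_i}b(c)$. If $i$ is marked, then
$K_i$ contains a leader of radius $\rho_i$, so $\beta_i\le\rho_i$. If $i$ is unmarked,
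we use $\delta|C_i|\beta_i^p\le\sum_{c\in K_i}b(c)^p$ instead. By~\eqref{eq:lip} and
convexity, every $c\in C_i$ satisfies
\[
b(c)^p\le\bigl(d(c,o_i)+\rho_i+\beta_i\bigr)^p
\le3^{p-1}\bigl(d(c,o_i)^p+\rho_i^p+\beta_i^p\bigr).
\]
Summing over all clients and applying~\eqref{eq:radii},
\[
W\le3^{p-1}\Bigl(\opt+2\sum_i|C_i|\rho_i^p+\frac Q\delta\Bigr)
\le3^{p-1}(3+10\delta)\opt+\frac{3Q}\delta
\le(1-\delta)T+\frac{3Q}{\delta}.
\]
As $T<W$, this yields
\begin{equation}\label{eq:key}
Q>\delta^2W/3 .
\end{equation}

\emph{Conclusion.} Condition on any history of fewer than $k$ rounds, all correct. If
$W>T$, the next leader falls in an unmarked core with probability $Q/W>\delta^2/3$. If
$W\le T$, any leader will do. In both cases the type and the radius are then right with
probability at least $1/(|\Gamma||R|)$. Hence all $k$ rounds are correct with probability
at least $q^k$. When they are, the order of marking is the required order of $F^*$.
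Moreover no index is left unmarked, so $Q=0$, and~\eqref{eq:key} rules out $W>T$.
\end{proof}

\subsection{The \fpt approximation}\label{sec:round}

The trial solves the standard relaxation for opening one facility per ball. Here $c$
ranges over $C$, and $(j,f)$ over the pairs with $j\in[k]$ and $f\in\Pi_j$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize}\quad&\sum_{c}\sum_{(j,f)}d(c,f)^p\,x_{cjf}\\
\text{subject to}\quad&\sum_{f\in\Pi_j}y_{jf}=1\ \ \forall j,\qquad
\sum_{(j,f)}x_{cjf}=1\ \ \forall c,\qquad 0\le x_{cjf}\le y_{jf}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:round}
Fix an outcome of the loop in which the balls are good. Then $S=\{f_1,\dots,f_k\}$
satisfies $\mathbb E[\cost(S)]\le(1-1/e)\,\opt+T/e$.
\end{lemma}
\begin{proof}
Fix a client $c$. For $s\ge0$, let $u(s)\in[0,1]$ be the sum of $x_{cjf}$ over the pairs
with $d(c,f)^p>s$. Then $\int_0^\infty u(s)\,ds$ is the contribution of $c$ to the
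objective of~\eqref{eq:lp}. The pairs with $d(c,f)^p\le s$ have total $y$-value at least
$1-u(s)$. By independence, $1-z\le e^{-z}$, and convexity of the exponential,
\[
\Pr[d(c,S)^p>s]=\prod_{j=1}^k\Bigl(1-\sum_{f\in\Pi_j:\,d(c,f)^p\le s}y_{jf}\Bigr)
\le e^{u(s)-1}\le\Bigl(1-\frac1e\Bigr)u(s)+\frac1e .
\]
By~\eqref{eq:backup}, this probability is zero for $s\ge b(c)^p$. Integrating over
$0\le s\le b(c)^p$ gives
\[
\mathbb E[d(c,S)^p]\le\Bigl(1-\frac1e\Bigr)\int_0^\infty u(s)\,ds+\frac{b(c)^p}e .
\]
Now sum over $c$. Since the balls are good, $F^*$ gives a solution of~\eqref{eq:lp} of
value $\opt$, and $\sum_c b(c)^p\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the balls are good, then by Lemmas~\ref{lem:types} and~\ref{lem:round} the trial
returns a feasible set of expected cost at most
\[
\Bigl(1-\frac1e+\frac{3^p(1+6\delta)}e\Bigr)\opt\le(\alpha_p+20\delta)\opt
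\le\Bigl(\alpha_p+\frac\epsilon2\Bigr)\opt .
\]
By Markov's inequality and $\alpha_p+\epsilon\le5$, its cost is at most
$(\alpha_p+\epsilon)\opt$ with probability at least $\epsilon/10$. (If $\opt=0$, its cost
is zero with probability one.) By Lemma~\ref{lem:sample}, a trial therefore succeeds with
probability at least $\epsilon q^k/(10n^2)$. We run $N=\lceil10n^3/(\epsilon q^k)\rceil$
independent trials, and the probability that none succeeds is at most $e^{-n}$.

\para{Running time.} We have $1/q=O(|\Gamma|\,\epsilon^{-3}\ln n)$ and $1/\epsilon\le n$.
Also $(\ln n)^k\le k!\,e^{\ln n}\le k^kn$. Hence
$N\le(A|\Gamma|k/\epsilon^3)^k\poly(n)$ for an absolute constant $A$. A trial takes time
$t\cdot\poly(n)$, and $|\Gamma|^kt\le2^{tk}n$ because $|\Gamma|\le\min\{n,2^t\}$ and
$t\le 2^t$. This gives the stated bound. Tightness is Corollary~\ref{cor:hard}.
\end{proof}

\section{Related work}\label{sec:related}

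The ratios $1+2/e+\epsilon$ and $1+8/e+\epsilon$ in \fpt time are due to Cohen-Addad et
al.~\cite{CGKLL}, and so is the plan of leaders, radii and one facility per ball. Our
function $b$ plays the role of the distance to their fictitious facilities. The grouping
of facilities by type comes from~\cite{TGOO}. A later paper~\cite{TGOG} adds upper quotas
and still uses coresets.

Anand and Lee~\cite{AL} replace submodular maximization by the linear program and the
independent rounding used here, and they keep the coreset. The estimate in
Lemma~\ref{lem:round} is a standard one, going back to Chudak and Shmoys~\cite{CS} for
facility location. Dai, Li and Peng~\cite{DLP} reach $1+2/e+\epsilon$ without coresets, as
a case of a result on more general norms that does not involve quotas. They first round a
linear program to a $(1+\epsilon)$-approximate solution with $O(k\log n/\epsilon)$
facilities. They then sample clients against that solution and guess pivots among its
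facilities and the samples. Inamdar~\cite{Ina} handles matroid constraints by combining the
reduction of~\cite{CGKLL} with a new algorithm for submodular maximization.
Table~\ref{tab:compare} lists what each proof needs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of \fpt algorithms with ratio $1+2/e+\epsilon$.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Proof & Finding the balls & Choosing the facilities\\
\midrule
\cite{CGKLL,TGOO,TGOG,Ina} & coreset theorem, enumeration & submodular maximization\\
\cite{AL} & coreset theorem, enumeration & LP rounding\\
\cite{DLP} & bicriteria LP rounding, sampling, enumeration & LP rounding\\
This paper & $k$ samples & LP rounding\\
\bottomrule
\end{tabular}
\end{table}

A recent preprint~\cite{OAI} claims the ratio $1+2/e+\epsilon$ for unconstrained
$k$-median in polynomial time. With overlapping groups no polynomial-time approximation
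exists unless $\mathrm{P}=\mathrm{NP}$~\cite{TOG}.

\para{Adaptive sampling.} Drawing a client in proportion to its current cost is the rule
of $k$-means++~\cite{AV}. The argument that either the cost is already small or a sample
is likely to hit the core of a new cluster is that of Aggarwal, Deshpande and
Kannan~\cite{ADK}. Goyal, Jaiswal and Kumar~\cite{GJK} sample against a precomputed
approximate solution to obtain $(3^p+\epsilon)$-approximations for constrained clustering
in \fpt time. Sampled leaders with guessed radii also appear in algorithms for stable
$k$-median instances~\cite{CGLSS,Buh}; Buhai et al.~\cite{Buh} interleave the sampling
with the creation of dummy centers. Lemma~\ref{lem:sample} belongs to this line of work.
Its point is that sampling against $b$, which includes the radii, needs no starting
solution and bounds exactly the quantity that the rounding uses.

\section{Conclusions \& future work}\label{sec:concl}

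The tight parameterized approximations for diversity-aware $k$-median and $k$-means follow
from $k$ rounds of sampling and one linear program. The quotas enter only through
Lemma~\ref{lem:types}, which preserves the number of open facilities in every group. The
proof therefore also covers the version with both lower and upper quotas studied
in~\cite{TGOG}.

The factor $k^k$ in our running time comes only from guessing each radius among
$O(\epsilon^{-1}\log n)$ values. We leave open whether an equally short argument gives time
$(2^t/\epsilon)^{O(k)}\poly(n)$.

\end{document}
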